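# Tight Competitive Ratios for Online Energy Minimization Under a Peak Age of Information Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node generates packets of $W$ bits at arbitrary times and must keep the age of information at a monitor below $D$ over a known horizon. It chooses its transmission speed $s$ at a convex power cost $P(s)$, and it may interrupt and discard packets. For $P(s)=s^\alpha$, Saurav and Vaze placed the best competitive ratio for energy between $0.13\cdot1.07^\alpha$ and $2\cdot3^\alpha+1$. We show that, in the worst case over inputs and horizons, it is $\Theta((4/3)^\alpha)$. More generally, let $\hat s=W/D$, and let $P$ be increasing, convex and log-concave with $P(0)=0$. Then the best ratio is $\Theta(P(8\hat s/3)/P(2\hat s))$, with absolute constants. For $P(s)=2^s-1$ this is $\Theta(2^{2\hat s/3})$. A single deterministic policy that does not know $P$ attains the upper bound, and the lower bound also holds for randomized policies. Without log-concavity, a variant of the policy has ratio at most $4P(3\hat s)/P(2\hat s)+1$, which never exceeds the earlier guarantee.

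## I. Introduction

A monitor in a control or safety application needs recent information at all times. Its *age of information* (AoI) [2] is the time elapsed since the newest packet it has received was generated, and a peak AoI constraint puts a hard limit on this age. When power is convex in speed, the sender would like to meet the limit by transmitting few packets, slowly. However, it does not know when the next packet will be generated. Time spent on the current packet may leave very little time for the next one.

Saurav and Vaze [1] posed this tradeoff as an online problem. Their upper and lower bounds on the competitive ratio both grow exponentially, at very different rates. In this paper we determine the ratio up to an absolute constant for a class of power functions that contains both of their main examples.

### A. Prior Work

The closest work is [1], whose model we use. Its greedy policy transmits the newest packet, without interruption, at speed at least $3\hat s$. The main theorem [1, Theorem 2] bounds the competitive ratio of that policy by
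$$\frac{2P(3\hat s)}{P(\hat s)}+1. \tag{1}$$
For all causal policies, [1] gives lower bounds of $0.13\cdot1.07^\alpha$ when $P(s)=s^\alpha$ and $0.13\cdot2^{0.14\hat s}$ when $P(s)=2^s-1$. We know of no later improvement of these bounds. A sharper analysis of the greedy policy cannot close the gap: with horizon $D$, zero initial age and one packet generated just after time $0$, its ratio approaches $P(3\hat s)/(3P(\hat s))$.

*a) Speed scaling with deadlines.* In the problem of Yao, Demers and Shenker [3], studied further by Bansal, Kimbrel and Pruhs [4], every job must be completed by a given deadline. When all job windows have the same length, Bamas et al. [5] prove a lower bound of $\Omega((6/5)^\alpha)$ and an upper bound of $2^\alpha$. These results do not apply here, because packets may be skipped and each deadline depends on which packet was delivered last.

*b) Other AoI models.* Arafa and Ulukus [6] study energy-controlled delays for an energy harvesting source. Zhang and Mo [7] study hard peak AoI constraints with adversarial channels and a learning objective.

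*c) Restarts and extra speed.* Restarts are known to help in online scheduling of equal-length jobs [8]. Comparing a faster online algorithm with a slower offline one is the resource augmentation approach of [9]. We use both ideas. From [1] we take the deadline formulation, the observation that two consecutively delivered packets share a window of length $D$, and the idea of charging a fast transmission after a long gap to the offline schedule.

### B. Our Contributions

Throughout, $P$ is increasing and convex with $P(0)=0$. Define
$$\rho_0=\frac{P(8\hat s/3)}{P(2\hat s)},\qquad \rho=\max_{2\le s\le4}\frac{P((s+2/3)\hat s)}{P(s\hat s)}. \tag{2}$$

1) Every deterministic causal policy has competitive ratio at least $3\rho_0/16$, and every randomized one has ratio at least $3\rho_0/68$ (Theorem 1).

2) We give a deterministic policy, independent of $P$, with ratio at most $19\rho$ (Theorem 2). If $\log P$ is concave then $\rho=\rho_0$, so this policy is optimal up to an absolute constant.

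| $P(s)$ | Lower bound in [1] | Upper bound in [1] | This paper |
|---|---|---|---|
| $s^\alpha$, $\alpha>1$ | $\Omega(1.07^\alpha)$ | $O(3^\alpha)$ | $\Theta((4/3)^\alpha)$ |
| $2^s-1$ | $\Omega(2^{0.14\hat s})$ | $O(2^{2\hat s})$ | $\Theta(2^{2\hat s/3})$ |

3) A simpler variant has ratio at most $4P(3\hat s)/P(2\hat s)+1$ (Theorem 3). This is at most (1) for every $P$, and it is the better of our two guarantees for small $\alpha$. It lowers (1) from $19$ to $10$ for $\alpha=2$, and from $55$ to $14.5$ for $\alpha=3$.

4) If the cost is peak speed instead of energy, the optimal deterministic competitive ratio is exactly $4/3$ (Theorem 4).

## II. System Model

The input is a finite set $\sigma\subset[0,T]$ of generation times, and we identify each packet with its generation time. Each packet has $W$ bits. The node transmits one packet at a time, at a speed $s(t)\ge0$ of its choice, and consumes energy $\int_0^TP(s(t))\,dt$. It may interrupt a transmission, in which case the packet is discarded.

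Let $\mu(t)$ be the newest packet delivered up to and including time $t$. A schedule is *feasible* if $\Delta(t)=t-\mu(t)<D$ for all $t\in[0,T]$. We consider only inputs that have a feasible schedule.

A causal policy knows $W$, $D$, $T$ and $\Delta(0)$, and learns of each packet when it is generated. It must be feasible on every such input. Its competitive ratio is
$$\mathrm{CR}_\pi=\sup\frac{E_\pi(\sigma)}{E^\star(\sigma)},$$
where $E^\star(\sigma)$ is the optimal offline energy. The supremum is over all $T$, $\Delta(0)$ and $\sigma$ with $E^\star(\sigma)>0$. The lower bound in [1] likewise chooses $T$ and $\Delta(0)$. A randomized policy must be feasible with probability one, and $E_\pi(\sigma)$ is then its expected energy on the fixed input $\sigma$.

### A. Deadlines and Normalization

We measure time in units of $D$ and data in units of $W$, and from now on write $P(s)$ for $P(s\hat s)$. Thus $W=D=\hat s=1$. We also move the time origin to the generation time of the packet initially held by the monitor. This gives an equivalent instance with $\Delta(0)=0$ in which all useful packets have positive generation times. If $T<1$, nothing needs to be sent, so assume $T\ge1$.

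After packet $p$ is delivered, a newer packet must be delivered by the *deadline* $p+1$, unless $p+1>T$. A delivery exactly at the deadline is in time.

**Definition 1.** A packet $g$ is *final* if $g>T-1$. If $g=0$ or $g$ is a non-final packet, let $g^+$ be the next generation time after $g$, and let
$$a(g)=g+1-g^+.$$

Feasibility of the input implies that $g^+$ exists and $a(g)>0$. We write $(x)_+=\max\{x,0\}$.

### B. Properties of the Power Function

Let $q(s)=P(s)/s$ be the energy per unit of data at speed $s$, and let
$$\psi(s)=\max\{s,\ \min\{s,4\}+2/3\}.$$
The function $\psi$ is nondecreasing and satisfies $s\le\psi(s)\le s+2/3$. It equals $s+2/3$ for $s\le4$.

**Lemma 1.**

1. The function $q$ is nondecreasing. Sending at most one unit at speeds at most $s$ costs at most $q(s)$. Sending $n$ units within time $\ell$ costs at least $n\,q(n/\ell)$.
2. For $s\ge2$, $q(\psi(s))\le\rho\,q(s)$. For $2\le s\le8/3$, $q(s+2/3)\le\frac45\rho\,q(s)$.
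3. If $\log P$ is concave on $(0,\infty)$, then $\rho=\rho_0$.

*Proof.* Part 1 follows from convexity, $P(0)=0$ and Jensen's inequality. For $2\le s\le4$, definition (2) gives
$$q(s+2/3)\le\rho\,q(s)\,\frac{s}{s+2/3}.$$
For $s>4$, either $\psi(s)=s$, or $q(\psi(s))=q(14/3)\le\rho q(4)\le\rho q(s)$. Since $\rho\ge1$, part 2 follows. Part 3 holds because the increments of a concave function are nonincreasing. ∎

## III. Limitations of a Causal Policy

**Theorem 1.** Every deterministic causal policy has $\mathrm{CR}_\pi\ge3\rho_0/16$. Every randomized causal policy has $\mathrm{CR}_\pi\ge3\rho_0/68$.

*Proof.* In this proof, times are given in *ticks* of length $1/8$. The age limit is $8$ ticks. Take a horizon of $17$ ticks, so a packet is final exactly when it is generated after tick $9$. For $m=5,\dots,9$, let
$$\sigma_m=\{1,2,\dots,m\}\cup\{m+4,m+8,\dots\},$$
truncated at the horizon.

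On $\sigma_m$, an offline schedule can send the packets congruent to $m$ modulo $4$, up to the first final one. It sends each of them in the four ticks after its generation, that is, at speed $2$. This is feasible, and it uses $4,3,3,3,4$ packets for $m=5,\dots,9$. Hence
$$E^\star(\sigma_m)\le2P(2),\qquad \sum_{m=5}^9E^\star(\sigma_m)\le\tfrac{17}2P(2). \tag{3}$$

Call an interval a *burst* if, for some $n\ge1$, it has length at most $3n$ ticks and contains $n$ complete transmissions. By Lemma 1, a burst costs at least $q(8/3)=\frac38P(8/3)$. We claim that every deterministic policy has a burst on one of the five inputs.

Suppose not. Then on these inputs every complete transmission takes more than $3$ ticks. Consequently, until a final packet is delivered, each delivered packet is at most $4$ ticks newer than the previous one, starting from $0$.

Let $g$ and $h$ be the first two packets delivered on $\sigma_9$. Then $1\le g\le4$ and $h\le g+4$. The transmission of $h$ begins after $g+3$. It ends by $g+8$, so it begins before $g+5$. It is therefore still in progress at $g+5$.

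The inputs $\sigma_{g+4}$, $\sigma_{g+5}$ and $\sigma_9$ coincide before $g+5$, so the policy acts identically on them until then. A transmission begun at or after $g+5$ cannot meet the deadline $g+8$ without a burst. Hence $h$ is the second delivered packet on all three inputs.

*Case $h=g+4$.* On $\sigma_{g+5}$, the next two packets are $g+5$ and $g+9$. Neither $h$ nor $g+5$ is final, and the policy advances by at most $4$ ticks per delivery. So it delivers both of these packets, the second by $g+13$. The interval $[g+4,g+13]$ contains three complete transmissions and is a burst.

*Case $h\le g+3$.* On $\sigma_{g+4}$, no packet lies strictly between $g+4$ and $g+8$, and $g+4$ is not final. The policy must deliver both of these packets, the second by $g+12$. Counting $h$, the interval $[g+3,g+12]$ contains three complete transmissions and is a burst.

This proves the claim, and the first inequality in (3) gives the deterministic bound. For a randomized policy, the claim holds for almost every outcome of its random choices. Thus $\sum_mE_\pi(\sigma_m)\ge\frac38P(8/3)$, and the second inequality in (3) completes the proof. ∎

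**Remark 1.** The same argument works for every fixed horizon $T\ge17/8$, with $E^\star(\sigma_m)\le TP(2)$. It gives the deterministic lower bound $3\rho_0/(8T)$ for that horizon.

## IV. A Restart Policy $\pi^r$

The policy normally transmits at speed $8/3$. When a new packet arrives, it compares the speed needed to switch to that packet with the speed needed to deliver both packets.

At speed $8/3$, waiting times can build up over a long sequence of transmissions. We will show that this happens only if offline schedules also need a speed above $2$, or else skip one of the packets involved. Skipping becomes harder as the deadline approaches without a new arrival. The policy therefore raises its speed gradually in this situation, staying within $2/3$ of a speed that every schedule must use.

The policy ignores all packets after the first final one, and it stops when that packet is delivered. If a delivery and a generation coincide, both take effect before the next transmission is chosen.

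### A. Horizons $T\ge3/2$

Suppose the transmission of packet $g$ begins at time $b$. Its deadline is $d=p+1$, where $p$ is the last delivered packet, and its *delay* is $\delta=b-g$. A transmission with $\delta=0$ opens a new *run*. A transmission with $\delta>0$ joins the run of the preceding transmission.

When a transmission begins, it is given a mode. The mode fixes a threshold $V$ and a minimum speed $c(t)$.

- **Recovery**, if one of the six preceding transmissions is an alarm in the same run. Here $c(t)=V=3$.
- **Alarm**, if it is not a recovery, $g$ is not final, it is at least the third transmission of its run, and $\delta>1/4$. Here
$$\lambda=\frac6{3-2\delta},\qquad V=\lambda+\frac23,\qquad c(t)=\frac23+\max\Big\{2,\ \min\Big\{\lambda,\frac1{d-t}\Big\}\Big\}. \tag{4}$$
- **Normal**, otherwise. Here $c(t)=V=8/3$.

> **Algorithm 1: Policy $\pi^r$ for $T\ge3/2$**
>
> 1. Whenever the node is free and has a packet newer than the last delivered one, begin transmitting the newest packet $g$. Set $v=1/(d-b)$.
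> 2. Transmit at speed $\max\{c(t),v\}$.
> 3. *Test.* If $g$ is not final and $z=g^+$ arrives while $w>0$ units of $g$ remain, compute
> $$A=\frac1{d-z},\qquad K=\frac{1+w}{a(g)}.$$
> If $A\le\max\{V,K\}$, *switch*: discard $g$ and begin $z$ as in line 1. Otherwise *commit*: replace $v$ by $\max\{v,K\}$ and finish $g$ with no further test.

**Proposition 1.** Algorithm 1 is feasible and has the following properties.

1. Every transmission lasts at most $3/8$, and every recovery lasts at most $1/3$.
2. A transmission of a non-final packet $g$ has $b<g^+$. If it commits, then $g^+>p+5/8$.
3. If $\delta>0$, then the preceding transmission committed and ended at time $b$. Always $\delta<3/8$, and $\delta\le1/3$ for a recovery.

*Proof.* The speed is at least $8/3$, and at least $3$ in a recovery, which gives part 1. We have $b<g^+$ because $g$ is the newest packet at time $b$. A commitment requires $1/(p+1-g^+)>V\ge8/3$. This gives part 2.

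A packet waits only if it is generated after the start of a transmission that commits, and before that transmission ends. Hence $\delta<3/8$. In particular, every alarm has
$$12/5<\lambda<8/3,\qquad 3<V<10/3. \tag{5}$$
A recovery is preceded by an alarm or a recovery that committed. After the commitment, $1/(d-t)>V$, so that transmission had $c(t)=V\ge3$. The waiting time is therefore at most $1/3$, which proves part 3.

Finally, a transmission that begins before its deadline ends by that deadline, by the initial choice of $v$. We check that each transmission does begin before its deadline.

- After a switch, the next transmission has time $1/A>0$ until its deadline.
- After a commitment, $g$ is delivered by time $z+w/K=g+1-1/K$. The next transmission has time at least $1/K$.
- If there is no test, the next transmission begins at $g^+$ and has time $a(g)>0$. The first transmission has time $a(0)>0$.

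Feasibility follows by induction. ∎

### B. Horizons $1\le T<3/2$

For these horizons the offline speed may be less than $2$, so the policy starts more slowly. Let $z$ be the first final packet, and let $x<1/2$ be the last non-final packet, with $x=0$ if there is none. Put $a=a(x)=x+1-z$ and $\beta=8/3$.

> **Algorithm 2: Policy $\pi^r$ for $1\le T<3/2$**
>
> 1. Until time $\min\{z,1/2\}$, transmit the newest packet at speed $1$, switching at every arrival. If $z\le1/2$, switch to $z$, send it at speed $1/(1-z)$, and stop.
> 2. Otherwise, from time $1/2$, continue packet $x$ (if any) at speed $\beta$ until it is delivered or $z$ arrives.
> 3. If the node is free at time $z$, send $z$ at speed $1/a$.
> 4. If instead $w>0$ units of $x$ remain, let $A=1/(1-z)$ and $K=(1+w)/a$. If $A\le K$, switch to $z$ and send it at speed $A$. Otherwise send the rest of $x$, and then $z$, at speed $\max\{\beta,K\}$.

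This is feasible. Either $z$ is delivered by time $1$, or $x$ is delivered by time $7/8$ and $z$ by time $x+1$.

### C. Performance Guarantees

Our main result is the following.

**Theorem 2.** For every increasing convex $P$ with $P(0)=0$,
$$\mathrm{CR}_{\pi^r}\le19\rho.$$

**Corollary 1.** If, in addition, $\log P$ is concave, then the optimal deterministic and randomized competitive ratios both lie in $[3\rho_0/68,\ 19\rho_0]$. In the original units, they are $\Theta((4/3)^\alpha)$ for $P(s)=s^\alpha$ and $\Theta(2^{2\hat s/3})$ for $P(s)=2^s-1$.

*Proof.* Combine Theorems 1 and 2 with Lemma 1(3). Both examples are log-concave. In the second, with $u=2^{2\hat s/3}$, we have $\rho_0=(u^4-1)/(u^3-1)\in[u,u+1/3]$. ∎

Let $\pi^f$ be the variant that uses recovery mode for every transmission in Algorithm 1, and uses $\beta=3$ in Algorithm 2.

**Theorem 3.** For every increasing convex $P$ with $P(0)=0$,
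$$\mathrm{CR}_{\pi^f}\le\frac{4P(3\hat s)}{P(2\hat s)}+1.$$

Since $P(2\hat s)\ge2P(\hat s)$, this bound is at most (1). The proofs of both theorems use the structural results of the next section.

## V. Properties of an Offline Schedule

Fix any feasible schedule. Let $0=o_0<o_1<\dots<o_m$ be the successive values of $\mu$, up to the first final one. The transmission of $o_j$ occupies a subinterval of $[o_j,o_{j-1}+1]$, of some length $\ell_j>0$. These subintervals do not overlap. Put
$$s_j=1/\ell_j,\qquad s^\star=\max_js_j,\qquad E=\sum_{j=1}^mq(s_j).$$
The schedule consumes energy at least $E$, and its peak speed is at least $s^\star$. It therefore suffices to compare our policies with $E$.

If $g=0$ or $g$ is a non-final packet, let $\kappa(g)$ be the least $j$ with $o_j>g$. Thus $o_{\kappa(g)-1}\le g$ and $o_{\kappa(g)}\ge g^+$.

**Lemma 2.**

1. If $g'\le g$ and $\kappa(g')=\kappa(g)=j$, then
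$$0<\ell_j\le g'+1-g^+. \tag{6}$$
In particular, $s_{\kappa(g)}\ge1/a(g)$.
2. The map $\kappa$ is injective on $\{g:a(g)<1/2\}$.
3. If $m\ge2$, then $s^\star\ge2$. If $T\ge3/2$, then $s^\star\ge2$ and $E\ge TP(2)/4$.

*Proof.* Part 1 follows from $\ell_j\le o_{j-1}+1-o_j$. If $g'<g$ and both $a(g')$ and $a(g)$ are less than $1/2$, then $g^+>g+1/2>g'+1$. By (6), $\kappa(g')\ne\kappa(g)$.

As in [1, Lemma 2], both $o_j$ and $o_{j+1}$ are transmitted within $[o_j,o_j+1]$. So $\ell_j+\ell_{j+1}\le1$, and $q(s_j)+q(s_{j+1})\ge P(2)$ by Lemma 1. For $m\ge2$, this gives $s^\star\ge2$ and
$$E\ge\lfloor m/2\rfloor P(2)\ge(m+1)P(2)/4.$$
If $m=1$ and $T\ge3/2$, then $o_1>1/2$. Hence $s_1>2$, and again $E\ge(m+1)P(2)/4$. Finally, $T<o_m+1<m+1$. ∎

We next show that every alarm of Algorithm 1 can be matched to a fast offline transmission. For an alarm with packet $g$ and deadline $d$, define $A=1/(d-g^+)$ if $g^+<d$, and $A=\infty$ otherwise. This agrees with the value in the test whenever a test occurs.

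**Lemma 3.** Each alarm can be assigned an index $j$ with $s_j\ge\min\{\lambda,A\}$, in such a way that no index is assigned to more than two alarms.

*Proof.* Consider an alarm with delay $\delta$. Let $u_1<\dots<u_k$ be the packets of its run up to and including the alarm packet $u_k$, and let $b_1,\dots,b_k$ be their starting times. By Proposition 1,
$$b_j\le u_1+\tfrac38(j-1)\quad(1\le j\le k),\qquad u_{j+1}\ge u_j^+>u_{j-1}+\tfrac58\quad(2\le j<k). \tag{7}$$
It follows that $b_3-u_3<1/8$, so $k\ge4$.

*A short window.* If this is the first alarm of the run, put $i=2$. Otherwise put $i=k'+1$, where $u_{k'}$ is the previous alarm packet. Let $n=k-i+1$. We claim that $n\ge3$ and
$$u_k+1-u_i^+\le\tfrac38n+\tfrac38-\delta. \tag{8}$$

For the first alarm, $n=k-1\ge3$. By (7), $u_k=b_k-\delta\le u_1+\frac38n-\delta$ and $u_2^+>u_1+\frac58$. These give (8).

For a later alarm, the $n-1$ transmissions of $u_i,\dots,u_{k-1}$ begin with six recoveries. Each recovery lasts at most $\frac13=\frac38-\frac1{24}$. Thus $b_k-b_i\le\frac38(n-1)-\frac14$. Since $u_i^+>b_i$ and $u_k=b_k-\delta$, (8) follows.

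*Choosing the index.* Consider $\kappa(u_i)\le\dots\le\kappa(u_k)$. If these $n$ indices are distinct, the offline schedule has $n$ complete transmissions in $[u_i^+,u_k+1]$. By (8) and $\delta<3/8$, one of them has length at most
$$\frac38+\frac{3/8-\delta}{n}\le\frac12-\frac\delta3=\frac1\lambda.$$

Otherwise, $\kappa(u_{j-1})=\kappa(u_j)$ for some $i<j\le k$. By (6), that transmission has length at most $u_{j-1}+1-u_j^+$. If $j<k$, this is less than $3/8<1/\lambda$, by (7) and (5). If $j=k$, it equals $1/A$.

In every case, a suitable index lies in $[\kappa(u_i),\kappa(u_k)]$. Assign it to the alarm.

*Multiplicity.* Suppose there is an earlier alarm, in any run, and let $g'$ be the packet of the latest one. If $g'$ is in the same run, then $k\ge k'+7$, and (7) gives $u_k>g'+5/4$.

If $g'$ is in an earlier run, then $u_1\ge(g')^+>g'+1/4$, because an alarm has delay greater than $1/4$. For the same reason, $u_k^+>u_k+1/4$. Together with $u_k>u_1+5/8$, this gives $u_k^+>g'+9/8$.

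In both cases, (6) implies $\kappa(g')<\kappa(u_k)$. So $\kappa$ is strictly increasing along the alarm packets. Also $u_i>g'$, so the assigned index lies in $[\kappa(g'),\kappa(u_k)]$. The index assigned to the very first alarm is at most the $\kappa$-value of its packet. Each index belongs to at most two of these ranges. ∎

## VI. Proofs of Theorems 2 and 3

We first bound the speeds of Algorithm 1, and then its energy. Step 3 treats short horizons, and Step 4 treats $\pi^f$.

### Step 1: Speeds of Algorithm 1

The following two inequalities are proved in the appendices.

**Lemma 4.** Let $0\le x<a$ and $A=1/(a-x)$. If $K\le\frac83+\frac{(1-8x)_+}{3a}$, then
$$\min\{A,K\}\le\tfrac23+\max\{2,1/a\}.$$

**Lemma 5.** If the test of an alarm with packet $g$ has $A>V$, then
$$K\le\tfrac23+\max\{\lambda,1/a(g)\}.$$

Algorithm 1 transmits each packet at most once. Put $\nu(0)=2$, and for each packet $g$ that it begins to transmit, define
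$$\nu(g)=\begin{cases}2&\text{in normal mode},\\ 7/3&\text{in recovery mode},\\ \max\{2,\min\{\lambda,A\}\}&\text{in alarm mode}.\end{cases}$$

**Proposition 2.** Let $g'$ be the packet of the transmission preceding that of $g$, with $g'=0$ for the first transmission. The speed used for $g$ never exceeds
$$\max\Big\{\nu(g)+\tfrac23,\ \ \nu(g')+\tfrac23,\ \ \psi\big(1/a(g)\big),\ \ \psi\big(1/a(g')\big)\Big\}, \tag{9}$$
where the third term is omitted if $g$ is final.

*Proof.* We first show that $c(t)\le\nu(g)+2/3$. Only an alarm needs an argument. If it commits, then $A>V>\lambda$, so $\nu(g)=\lambda$. If it does not commit, it ends by time $g^+$, so $1/(d-t)\le A$ throughout. In both cases the bound follows from (4).

Now suppose that a test occurs at $z=g^+$, and write $a=a(g)$. We claim that
$$N:=\min\{A,\max\{V,K\}\}\le\tfrac23+\max\{\nu(g),1/a\}. \tag{10}$$
Note that $z-b=1-\delta-a$.

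*Normal mode.* Here
$$1+w\le2-\tfrac83(1-\delta-a)=\tfrac83a+\tfrac{8\delta-2}3.$$
If $\delta\le1/4$, then $K\le8/3$ and (10) holds. Otherwise $g$ is the second packet of its run, and the first is $p$. Put $x=g-p$. Since $b\le p+3/8$, we have $8\delta-2\le1-8x$. Also $d-z=a-x$. Lemma 4 now gives (10).

*Recovery mode.* Since $\delta\le1/3$, we have $1+w\le2-3(1-\delta-a)\le3a$. Thus $N\le3$.

*Alarm mode.* If $A\le V$, then $N\le A\le\frac23+\min\{\lambda,A\}$. If $A>V$, then $\nu(g)=\lambda$ and Lemma 5 applies.

This proves (10). At a test, $z<b+3/8<g+3/4$, so $1/a<4$. Hence
$$N\le\max\{\nu(g)+2/3,\ \psi(1/a)\}.$$

A commitment raises $v$ only to $K\le N$. By the proof of Proposition 1, the initial value of $v$ in the next transmission is $A=N$ after a switch, and at most $K\le N$ after a commitment. If there was no test, it is $1/a(g)$. For the first transmission it is $1/a(0)$. All values of $c(t)$ and $v$ are therefore bounded as in (9). ∎

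### Step 2: Energy of $\pi^r$ for $T\ge3/2$

By Lemma 2(3), the energy consumed at speeds at most $8/3$ is at most
$$TP(8/3)\le4\rho E.$$
In each transmission, the energy consumed at higher speeds is at most $q(L)$, where $L$ is the value of (9). If $L>8/3$, we charge this amount to one term that attains the maximum.

*Terms $\psi(1/a(h))$.* Such a term exceeds $8/3$ only if $a(h)<1/2$. It is charged by at most two transmissions. By Lemmas 1(2) and 2(1), each charge is at most $\rho\,q(s_{\kappa(h)})$. By Lemma 2(2), these charges total at most $2\rho E$.

*Terms $\nu(h)+2/3$.* Here $\nu(h)>2$. So $h$ is an alarm packet $h_0$, or belongs to one of the six recoveries following an alarm packet $h_0$. In the second case the alarm committed, and $\nu(h_0)=\lambda>7/3$. In both cases, $2<\nu(h)\le\nu(h_0)<8/3$.

At most eight transmissions are charged in this way to one alarm, namely the alarm and the next seven. Let $j$ be the index assigned to the alarm by Lemma 3. Then $s_j\ge\nu(h_0)$, so each charge is at most $\frac45\rho\,q(s_j)$ by Lemma 1(2). Each index serves at most two alarms. These charges therefore total at most $2\cdot8\cdot\frac45\rho E$.

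Adding the three parts gives
$$E_{\pi^r}\le\Big(4+2+\frac{64}5\Big)\rho E\le19\rho E.$$

### Step 3: Energy of $\pi^r$ for $T<3/2$

We use the notation of Algorithm 2. Since $s^\star\ge1$, the initial phase at speed $1$ costs at most $q(1)/2\le E/2$. If $m=1$, then $\ell_1\le1-z$. If $m\ge2$, then $s^\star\ge2$.

Suppose $z\le1/2$. In both cases $s^\star\ge1/(1-z)$. Thus the speed of the policy never exceeds $s^\star$, and its energy is at most $3E/2$.

Suppose $z>1/2$. In both cases $s^\star\ge2$, and $s^\star\ge1/a$ by Lemma 2(1). If line 4 is reached, then
$$1+w=2-\big(\tfrac12-x\big)-\beta\big(x+\tfrac12-a\big). \tag{11}$$
For $\beta=8/3$, the right side equals $\frac83a+\frac{1-10x}6$. Since $w>0$, it follows that $a>5/16>1/4$. Moreover, $(1-10x)/6\le(1-8x)_+/3$ and $A=1/(a-x)$. Lemma 4 gives $\min\{A,K\}\le\psi(s^\star)$.

The speeds $8/3$ and $1/a$ in lines 2 and 3 are also at most $\psi(s^\star)$. So after time $1/2$ the policy sends at most two units, at speeds at most $\psi(s^\star)$. Its total energy is at most $(\frac12+2\rho)E$. This completes the proof of Theorem 2. ∎

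### Step 4: Energy of $\pi^f$

Put $R=P(3)/P(2)$, and first let $T\ge3/2$. Feasibility follows as in Proposition 1. Every transmission lasts at most $1/3$, so every delay is at most $1/3$. The recovery case of Proposition 2 then shows that $K\le3$ and $N\le3$ at every test.

A speed above $3$ can therefore arise only as an initial value $v=1/a(h)>3$ for a packet $h^+$. By Lemma 2(1) and 2(2), such transmissions cost at most $E$ in total. The remaining energy is at most $TP(3)\le4RE$.

Now let $T<3/2$. If $z\le1/2$, the energy is at most $3E/2$, as in Step 3. If $z>1/2$ and line 4 is reached, then (11) with $\beta=3$ gives $1+w=3a-2x$, so $K\le3$. Since $s^\star\ge\max\{2,1/a\}$, the energy for $z>1/2$ is at most
$$\tfrac12E+2q(3)+q(1/a)\le\big(\tfrac32+\tfrac43R\big)E\le(4R+1)E.$$
This proves Theorem 3. ∎

## VII. Peak Transmit Power

Saurav and Vaze [1, Section VII] also consider a limit $s^{\max}$ on the speed. They show that when $2\hat s\le s^{\max}<3\hat s$, no causal policy can serve every input that an offline schedule can serve within the same limit. Our analysis bounds the extra speed that removes this obstacle.

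**Theorem 4.** If an input has a feasible schedule with speed at most $s^{\max}$, then the speed of $\pi^r$ on that input is at most
$$\min\{s^{\max}+2\hat s/3,\ 4s^{\max}/3\}.$$
The policy does not need to know $s^{\max}$. For $s^{\max}=2\hat s$, no deterministic causal policy can guarantee a smaller speed on all such inputs and horizons.

*Proof.* Apply Section V to the given schedule, so that $s^\star\le s^{\max}$. If $T<3/2$ and $z\le1/2$, Step 3 bounds the speed by $s^\star$.

In all other cases $s^\star\ge2$, and the speed is at most $\psi(s^\star)$. For $T<3/2$ this was shown in Step 3. For $T\ge3/2$ it follows from (9), because Lemma 2(1) gives $1/a(h)\le s^\star$ and Step 2 gives $\nu(h)\le\min\{s^\star,8/3\}$. Finally, $\psi(s^\star)\le s^\star+2/3\le4s^\star/3$.

For the converse, the five inputs of Theorem 1 are feasible at speed $2$, and a burst has average speed at least $8/3$. ∎

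## VIII. Conclusion

For equal-size packets and convex, log-concave power functions, the optimal competitive ratio under a peak AoI constraint is $\Theta(P(8\hat s/3)/P(2\hat s))$. Randomization and knowledge of $P$ can improve it by at most a constant factor. We have not optimized the constants. The optimal order remains open for general convex power functions, for which $\rho$ can be much larger than $\rho_0$.

## Appendix A: Proof of Lemma 4

If $x\ge1/8$, then $K\le8/3$. If $x<1/8$ and $a\ge1/2$, then $A<8/3$. So assume $x<1/8$ and $a<1/2$.

If $x\ge(3a-1)/4$, then
$$K\le\frac83+\frac{3-6a}{3a}=\frac23+\frac1a.$$
Otherwise $a-x>(1+a)/4$, and
$$A<\frac4{1+a}\le\frac23+\frac1a.$$
The last inequality is equivalent to $(1-2a)(3-a)\ge0$. ∎

## Appendix B: Proof of Lemma 5

Write $a=a(g)$ and $z=g^+$. By (4), $1-\delta=3/\lambda-1/2$, so $z-b=3/\lambda-1/2-a$. The speed is at least $c(t)$, and hence
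$$1+w-Va\le2-V\Big(\frac3\lambda-\frac12\Big)+\int_b^z\big(V-c(t)\big)\,dt. \tag{12}$$

Put $y=d-t$. The integrand equals $\lambda-2$ for $y\ge1/2$, equals $\lambda-1/y$ for $1/\lambda\le y\le1/2$, and vanishes for $y\le1/\lambda$. Therefore
$$\int_b^z\big(V-c(t)\big)\,dt\le(\lambda-2)\Big(d-b-\frac12\Big)_++\frac\lambda2-1-\ln\frac\lambda2. \tag{13}$$

The assumption $A>V$ means that $d-z<1/V$. Thus
$$d-b-\frac12<\Big(\frac2\lambda-1+\frac1V\Big)+\Big(\frac1\lambda-a\Big).$$
By (5), the first bracket exceeds $\frac34-1+\frac3{10}>0$. So $(d-b-\frac12)_+$ is at most the first bracket plus $(1/\lambda-a)_+$. Substituting this into (12) and (13), with $V=\lambda+2/3$, gives
$$1+w-Va\le F(\lambda)+(\lambda-2)\Big(\frac1\lambda-a\Big)_+, \tag{14}$$
where
$$F(\lambda)=\frac73-\frac6\lambda-\ln\frac\lambda2+\frac{\lambda-2}{\lambda+2/3}.$$

On $[12/5,8/3]$,
$$F'(\lambda)=\frac{6-\lambda}{\lambda^2}+\frac{8}{3(\lambda+2/3)^2}>0.$$
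The inequality $\ln(1+u)>2u/(2+u)$ for $u>0$ gives $\ln(4/3)>2/7$. Hence
$$F(\lambda)\le F(8/3)=\frac{17}{60}-\ln\frac43<\frac{17}{60}-\frac27<0.$$

Dividing (14) by $a$, we conclude that
$$K\le V+\Big(1-\frac2\lambda\Big)\Big(\frac1a-\lambda\Big)_+\le\frac23+\max\Big\{\lambda,\frac1a\Big\}.\qquad∎$$
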